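# What Generalized Independent Noise Conditions Certify about Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Independent Noise (GIN) conditions are used to recover latent causal graphs, on the assumption that the data follow a Linear, Non-Gaussian Latent variable Model (LiNGLaM). We study the converse. If an arbitrary distribution has the covariance matrix of a LiNGLaM and satisfies all of its GIN conditions, how much of the model must hold? We show that the conditions never imply the model, nor even that the distribution is a linear mixture of finitely many independent variables. Nevertheless, they force the cumulants to have the model form up to an order that is exponential in the number of children per latent variable. When the observed variables form clusters of size $c$, each with one latent parent, the first order at which this can fail is exactly $3,4,6$ for $c=2,3,4$, and $2^c-c-2$ for $c\ge5$, whatever the latent graph. With multiple latent parents and cross-loadings, and a fixed number of latent variables, it is $2^{q+O(\log q)}$, where $q$ is the largest number of disjoint bases among the loading vectors. We also show that, for clusters that are large enough, a zero-free characteristic function factorizes exactly once $2k$ children of each $k$-dimensional latent group are set aside. The number $2k$ is optimal.

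## 1 Introduction

Many causal discovery methods select a graph by testing independence relations, and often the tested relations characterize the selected model. The conditional independences of a directed acyclic graph are equivalent to its factorization. In a fully observed linear model, the independence of each regression residual from the earlier variables [Shimizu et al., 2011] makes the residuals mutually independent, so it yields the structural equations themselves.

For latent variables, Cai et al. [2019] introduced the Triad condition, and Xie et al. [2020] extended it to the GIN condition. This condition asks that a linear combination $\omega^\top\mathbf Y$ of some observed variables be independent of other observed variables $\mathbf Z$. Its graphical meaning is now known for general linear non-Gaussian acyclic models [Dai et al., 2022, Xie et al., 2024]. Identifiability and equivalence of such models have also been characterized [Adams et al., 2021, Dai et al., 2026]. All of these results assume that the data are a linear mixture of independent noises. So does the lemma of Kotlarski [1967], which identifies the noise distributions from repeated measurements.

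A separate line of work examines that assumption through cumulants. Robeva and Seby [2021] and Ardiyansyah and Sodomaco [2022] described the algebraic structure of the cumulants of linear models. Schkoda and Drton [2023] built goodness-of-fit tests from rank constraints on cumulants of order at most six. They also proved a sufficiency result for orders two and three when there are no latent variables.

It is therefore natural to ask what remains to be checked once every GIN condition holds. To our knowledge, this question has not been studied. The difficulty is that a GIN condition constrains the characteristic function only on a proper linear subspace, whereas the model is a statement about the whole space. We find that these subspaces overlap enough to determine the cumulants up to a very high order. For example, with five children per latent variable, GIN implies the model form of all cumulants through order 24, and it does not imply it at order 25.

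We make three contributions. 1) We prove a factorization theorem for GIN, with the optimal number of children set aside. 2) We show that every LiNGLaM admits distributions that satisfy all of its independence relations between linear transformations, yet are not linear mixtures of finitely many independent variables. 3) We determine the cumulant order at which such distributions can first depart from the model. We find its exponential growth rate in general, and its exact value for single-parent clusters of equal size and for latent forests.

## 2 Problem Definition

We use the following version of the model of Xie et al. [2020], in which the latent groups are disjoint.

**Definition 1 (LiNGLaM).** A LiNGLaM $\mathcal M$ consists of the coefficients and the positive noise variances of a system
$$\mathbf L=B\mathbf L+\zeta\in\mathbb R^n,\qquad \mathbf X^\circ=\Lambda\mathbf L+\varepsilon\in\mathbb R^m ,$$
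with $B$ strictly lower triangular, together with a division of $\mathbf L$ into consecutive groups $\mathbf L_1,\dots,\mathbf L_J$ of dimensions $k_1,\dots,k_J$. We assume the following.

- **A1.** The components of $(\varepsilon,\zeta)$ are centered, mutually independent and non-Gaussian.
- **A2.** Each group $\mathbf L_j$ has two disjoint sets $F_j,G_j$ of $k_j$ *pure children*, meaning observed variables whose parents all lie in $\mathbf L_j$. Each of these two sets has an invertible loading matrix on $\mathbf L_j$.

The other observed variables may have any latent parents. We write $F=\bigcup_jF_j$ and $G=\bigcup_jG_j$.

For an index set $Y$, let $\mathbb R^Y$ be the space of vectors supported on $Y$, and let $t_Y$ be the projection of $t$ onto it. The unit vectors are $e_i$. A *form* is a homogeneous polynomial. Let $\lambda_i\in\mathbb R^n$ be the $i$th row of $\Lambda$, and put
$$\sigma(t)=\sum_i t_i\lambda_i,\qquad s(t)=(I-B)^{-\top}\sigma(t).$$
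Then $t^\top\mathbf X^\circ=t^\top\varepsilon+s(t)^\top\zeta$. We denote by $s_j(t)\in\mathbb R^{k_j}$ the part of $s(t)$ that belongs to group $j$.

**Definition 2 (Model form).** A function $\psi$ has the *model form* if, for some continuous functions $f_i$ and $g_j$,
$$\psi(t)=\sum_{i=1}^m f_i(t_i)+\sum_{j=1}^J g_j(s_j(t)). \tag{1}$$

For a random vector $\mathbf X$, let $\varphi$ be its characteristic function. Let $\kappa_d(t)$ be the $d$th cumulant of $t^\top\mathbf X$, which is a form of degree $d$ in $t$. Under $\mathcal M$, each finite $\kappa_d$ has the model form, and so does $\log\varphi$ if $\varphi$ has no zeros.

We do not ask that $g_j$ split within a group. If there is one group and each child depends on all of its noises, the GIN conditions hold whatever the joint law of that group.

**Definition 3 (GIN-Markov).** For disjoint nonempty $Y,Z$, the pair $(Z,Y)$ satisfies the *GIN condition* if $\omega^\top\mathbb E[\mathbf X_Y\mathbf X_Z^\top]=0$ has a nonzero solution, and every solution makes $\omega^\top\mathbf X_Y$ independent of $\mathbf X_Z$. A centered random vector $\mathbf X$ is *GIN-Markov* for $\mathcal M$ if it has the covariance matrix of $\mathbf X^\circ$ and satisfies every GIN condition that $\mathbf X^\circ$ satisfies.

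The reading "every solution" follows Dai et al. [2022]. The list of GIN conditions of $\mathbf X^\circ$ depends only on $\mathcal M$, by the Darmois–Skitovitch theorem. No structural equations are assumed for $\mathbf X$.

**Definition 4 (Critical order).** The *critical order* $D(\mathcal M)$ is the least $d$ for which some GIN-Markov vector with finite $d$th moments has a cumulant $\kappa_d$ that is not of the model form.

Since the mean and covariance are prescribed, $D(\mathcal M)\ge3$.

## 3 GIN Conditions and Their Implications for the Distribution

We first describe distributions that satisfy the GIN conditions without following any linear model. We then give the factorization that the conditions do imply. The proofs are in the Supplementary Material.

### 3.1 Distributions That Preserve the Independence Relations

Take all noises in $\mathcal M$ to be logistic, with the prescribed variances. Write $\varphi^\circ$ and $\kappa_d^\circ$ for the characteristic function and cumulants of $\mathbf X^\circ$. We perturb the error density by its derivatives, as in a Gram–Charlier expansion.

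**Proposition 1.** *Let $P$ be a real form of degree $d\ge3$. For all small $\eta>0$,*
$$\varphi(t)=\varphi^\circ(t)\,\bigl(1+\eta\,\mathrm i^dP(t)\bigr)$$
*is the characteristic function of a random vector $\mathbf X^P$ with the following properties.*

1. *All moments are finite. The cumulants of order below $d$ are those of $\mathbf X^\circ$, and $\kappa_d=\kappa_d^\circ+\eta\,d!\,P$.*
2. *An identity $\varphi^\circ(u+v)=\varphi^\circ(u)\varphi^\circ(v)$ also holds for $\varphi$ provided that*
$$P(u+v)=P(u)+P(v)\quad\text{and}\quad P(u)P(v)=0. \tag{2}$$
3. *If $P$ is not a constant multiple of a power of a linear form, then $\mathbf X^P$ is not distributed as a linear transformation of finitely many independent variables.*

**Example 1.** Let $X_i^\circ=L+\varepsilon_i$ for $i=1,2,3$, and take $P=t_2(t_1+t_2)(t_1+t_3)(t_2+t_3)$. In $\mathbf X^P$, the difference of any two variables is independent of the third, so every Triad condition holds. However, $\operatorname{cum}(X_1,X_1,X_2,X_2)-\operatorname{cum}(X_1,X_1,X_1,X_2)=4\eta$, whereas this difference vanishes under the model.

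We call $\mathbf X$ an *impostor* for $\mathcal M$ if it meets three requirements:

- it is centered, has finite moments of all orders, and has the covariance matrix of $\mathbf X^\circ$;
- for all matrices $A,A'$, independence of $A\mathbf X^\circ$ and $A'\mathbf X^\circ$ implies independence of $A\mathbf X$ and $A'\mathbf X$;
- it is not distributed as a linear transformation of finitely many independent variables.

An impostor is GIN-Markov, and it also retains the transformed independent noise relations of Dai et al. [2022]. Our impostors all have the form $\mathbf X^P$. For small $\eta$, the finitely many GIN conditions that fail for $\mathbf X^\circ$ fail for $\mathbf X^P$ as well. An algorithm that uses exact GIN tests then returns the same output on both.

### 3.2 Factorization with Spare Children

Although the GIN conditions need not give a factorization of the whole vector, they give one for large subvectors.

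**Theorem 1.** *Suppose that each group $\mathbf L_j$ has a set of at least $5k_j$ pure children, any $k_j$ of which have linearly independent loadings.*

*(a) Delete any $2k_j$ of these children from each group, and let $S$ index all remaining observed variables. If $\mathbf X$ is GIN-Markov, then each finite $\kappa_d$ has the model form on $\mathbb R^S$. If $\varphi$ has no zeros, then $\log\varphi$ has the model form on $\mathbb R^S$.*

*(b) The number $2k_j$ is optimal. For all $k\ge1$ and $m\ge5k$ there is such a model, with one group of dimension $k$ and $m$ children, with the following property. For any $2k-1$ deleted children, some GIN-Markov vector has a zero-free $\varphi$ whose logarithm does not have the model form on $\mathbb R^S$.*

Informally, the deleted children serve as working space. With two spare copies of a latent group, two overlapping GIN conditions can be applied at the same point. Comparing them shows that a linear combination of children interacts with the other variables only through its latent loading.

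## 4 The Critical Order of a LiNGLaM

We now return to the whole vector and ask at which order the factorization can fail.

### 4.1 General Loadings

Let $q=q(\mathcal M)$ be the largest number of disjoint bases of $\mathbb R^n$ among $\lambda_1,\dots,\lambda_m$. Assumption A2 gives $q\ge2$. If all children are pure and group $j$ has $m_j$ of them in general position, then $q=\min_j\lfloor m_j/k_j\rfloor$. Thus $q$ measures the number of children per latent variable.

**Theorem 2.** *Every LiNGLaM with $n$ latent variables satisfies*
$$2^{\,q-4}\ \le\ D(\mathcal M)\ \le\ n^2(q+n+1)^2\,2^{\,q+2n+4}.$$
*The upper bound is witnessed by an impostor.*

In particular, every LiNGLaM has an impostor. For fixed $n$ we have $\log_2D(\mathcal M)=q+O(\log q)$, uniformly over graphs and coefficients. No genericity or faithfulness assumption is needed.

### 4.2 Clusters with a Single Latent Parent

Suppose now that every group is a single variable $L_j$, and that every observed variable has exactly one parent. Let $m_j\ge2$ be the number of observed children of $L_j$. Let $c_j\ge m_j$ be the number of all its children, observed or latent. Define
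$$\delta(2)=3,\qquad\delta(3)=4,\qquad\delta(4)=6,\qquad\delta(c)=2^c-c-2\quad(c\ge5).$$

**Theorem 3.** *In this setting,*
$$\min_j\delta(m_j)\ \le\ D(\mathcal M)\ \le\ \min_j\delta(c_j),$$
*and the upper bound is witnessed by an impostor. The upper bound is an equality in each of the following cases:*

1. *some smallest cluster belongs to a latent variable that has no latent child;*
2. *every latent variable has at most one parent.*

*In particular, if all clusters have size $c$, then $D(\mathcal M)=\delta(c)$ for every latent graph.*

| Cluster size $c$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Critical order | 3 | 4 | 6 | 25 | 56 | 119 | 246 | 1012 |

The number $2^c-c-2$ counts the proper subsets of a cluster that have at least two elements. Each of them gives a GIN condition, and hence a hyperplane on which the cumulants are constrained. The jump from 6 to 25 occurs because five children leave enough room to derive an associativity identity, while four do not.

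**Example 2.** The first and third simulation designs of Xie et al. [2020] have two and three children per latent variable. Their critical orders are 3 and 4. With five children each, any GIN-Markov vector with finite $d$th moments satisfies
$$\kappa_d(t)=\sum_i\alpha_{i,d}\,t_i^d+\sum_j\beta_{j,d}\,s_j(t)^d\qquad(d\le24)$$
for some real constants. The rank constraints of Schkoda and Drton [2023] at these orders are then automatically satisfied.

**Example 3.** Let $L_1$ have two observed children and three latent children, each of the latter having five observed children and no other edges. All $c_j$ equal 5, so $D(\mathcal M)=25$ by case 2, although the smallest cluster has size two.

## 5 Discussion and Further Work

Our results concern the equality constraints of the model. We do not claim that the factors $e^{f_i}$ and $e^{g_j}$ in Theorem 1 are characteristic functions. That is a positivity requirement, comparable to excluding negative variances in factor analysis or signed mixing measures in finite exchangeability [Janson et al., 2016]. The results are also statements about the population, and we have not studied their stability when the GIN conditions hold only approximately.

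Two quantitative questions remain. Theorem 3 gives only bounds when neither of its two cases applies. In Theorem 2, we have not optimized the dependence on $n$.

## 6 Conclusion

No LiNGLaM is characterized by its GIN conditions, or even by all of its independence relations between linear transformations. Still, the GIN conditions imply the model form of the cumulants up to an order that grows exponentially with the number of children per latent variable. With two or three children, a cumulant test of order three or four can detect misspecification that GIN misses. With five or more in single-parent clusters, no cumulant equality of order below 25 adds anything to exact GIN conditions.

---

# Supplementary Material

## A Proofs and Illustrations

We use three published results.

**Darmois–Skitovitch theorem** [Kagan et al., 1973]. *Let $\xi_1,\dots,\xi_p$ be independent. If $\sum\alpha_a\xi_a$ and $\sum\beta_a\xi_a$ are independent, then every $\xi_a$ with $\alpha_a\beta_a\neq0$ is Gaussian.*

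**Base packing theorem** [Edmonds, 1965]. *A finite family of vectors in $\mathbb R^n$ contains $p$ disjoint bases if and only if, for every subspace $U$, at least $p(n-\dim U)$ of the vectors lie outside $U$.*

**Schwartz–Zippel lemma with multiplicities** [Dvir et al., 2013]. *Let $p$ be a nonzero polynomial in $n$ variables, and let $A\subset\mathbb R$ be finite. The orders of vanishing of $p$ at the points of $A^n$ sum to at most $|A|^{n-1}\deg p$.*

Let $\nu(t)=(t,s(t))\in\mathbb R^{m+n}$ list the noise coefficients of $t^\top\mathbf X^\circ$. Call a pair $u,v$ *separated* if $\nu(u)$ and $\nu(v)$ have disjoint supports. By the Darmois–Skitovitch theorem, $u^\top\mathbf X^\circ$ and $v^\top\mathbf X^\circ$ are independent exactly when $u,v$ are separated.

We write $\partial_u$ for the derivative in direction $u$, and $\partial_i$ for $\partial_{e_i}$. Derivatives of continuous functions are taken in the sense of distributions.

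### A.1 Proof of Proposition 1

Let $p$ be the density of $\varepsilon$. Each derivative of a logistic density is that density times a bounded function, so $|P(-\partial)p|\le Kp$ for some constant $K$. Also $P(-\partial)p$ has integral zero. For small $\eta$, the function $p+\eta P(-\partial)p$ is therefore a probability density with all moments finite.

Draw $\varepsilon'$ from this density, independently of $\mathbf L$, and put $\mathbf X^P=\Lambda\mathbf L+\varepsilon'$. Its characteristic function is the stated one. Property 1 follows by expanding the logarithm, and property 2 by multiplying out.

Suppose that property 3 fails, and put $\gamma=\eta\,\mathrm i^d$. Near the origin, both $\log\varphi$ and $\log\varphi^\circ$ are finite sums of continuous functions of linear forms. Hence
$$\log(1+\gamma P(t))=\sum_{r=1}^Nh_r(a_r^\top t),\qquad a_r\ne0 .$$
Since $P$ is not a function of $a_r^\top t$ alone, there is $w_r\perp a_r$ with $\partial_{w_r}P\neq0$. Apply $\prod_r\partial_{w_r}$, which annihilates the right side, and multiply by $(1+\gamma P)^N$. For some polynomial $Q$ we obtain
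$$(-1)^{N-1}(N-1)!\,\gamma^N\prod_r\partial_{w_r}P+(1+\gamma P)\,Q=0 .$$
Thus $1+\gamma P$ divides a nonzero form. Every divisor of a nonzero form is homogeneous, so this is a contradiction. ∎

It follows that $\mathbf X^P$ is an impostor whenever $P$ satisfies (2) for all separated pairs and is not a multiple of a power of a linear form.

### A.2 The Functional Equations Implied by GIN

In this subsection $\mathbf X$ is GIN-Markov. The function $\psi$ is either $\kappa_d$ with $d\ge2$, or the continuous logarithm of a zero-free $\varphi$ with $\psi(0)=0$. In both cases $\psi$ is continuous, $\psi(t)=O(|t|^2)$ near the origin, and
$$\psi(u+v)=\psi(u)+\psi(v) \tag{3}$$
whenever $u^\top\mathbf X$ and $v^\top\mathbf X$ are independent.

**Lemma 1.** *Equation (3) holds if $u$ and $v$ have disjoint supports, $\sigma(u)=0$, and the loadings indexed by $\operatorname{supp}u$ lie in the span of the other loadings.*

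*Proof.* We may assume that $u,v\neq0$. Put $Y=\operatorname{supp}u$, let $Z$ be its complement, and let $\Sigma_L=\operatorname{Cov}(\mathbf L)$, which is positive definite. For $\omega\in\mathbb R^Y$, the covariance equation of Definition 3 reads $\sigma(\omega)^\top\Sigma_L\lambda_i=0$ for all $i\in Z$. Since $\sigma(\omega)$ lies in the span of these $\lambda_i$, the equation is equivalent to $\sigma(\omega)=0$.

For such $\omega$, the variable $\omega^\top\mathbf X^\circ=\omega^\top\varepsilon$ is independent of $\mathbf X^\circ_Z$. So $(Z,Y)$ is a GIN condition of $\mathcal M$, and $u$ is one of its solutions. ∎

**Lemma 2.** *Suppose that $\psi(t)=\sum_if_i(t_i)+\Phi(s(t))$ on $\mathbb R^{F\cup G}$, with $f_i(0)=0$. Then $\Phi(s)=\sum_jg_j(s_j)$ on $\mathbb R^n$, where $g_j$ is the restriction of $\Phi$ to the coordinates of group $j$.*

*Proof.* Fix $j\ge2$, and put $Y=F_1\cup\dots\cup F_j$ and $Z=G_1\cup\dots\cup G_{j-1}$. By A2 and triangularity, $s$ maps $\mathbb R^Y$ onto the coordinate space of the first $j$ groups. It maps $\mathbb R^Z$ onto that of the first $j-1$ groups.

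The covariance equation for $\omega\in\mathbb R^Y$ is therefore equivalent to $s_l(\omega)=0$ for all $l<j$. In that case $\omega^\top\mathbf X^\circ$ and $\mathbf X_Z^\circ$ share no noise. So $(Z,Y)$ is a GIN condition of $\mathcal M$, and (3) gives
$$\Phi(s_1,\dots,s_j,0,\dots,0)=\Phi(s_1,\dots,s_{j-1},0,\dots,0)+g_j(s_j).$$
Induction on $j$ completes the proof. ∎

### A.3 A Factorization Lemma

The next lemma concerns functions only. Write a point as $t+z$, where $t$ is supported on a set $C$ of coordinates and $z$ vanishes on $C$. Let $C$ be partitioned into *blocks* $K_1,\dots,K_q$. Let $\sigma:\mathbb R^C\to E$ be linear and surjective on each $\mathbb R^{K_a}$, and fix linear right inverses $w\mapsto w^{(a)}\in\mathbb R^{K_a}$. Call $t$ *sparse* if it vanishes on at least two blocks. Consider the following property.

> **(S)** Equation (3) holds whenever $u\in\mathbb R^C$ vanishes on some block, $\sigma(u)=0$, and $u,v$ have disjoint supports.

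**Lemma 3.** *Let $q\ge5$. Let $\psi$ be continuous, be $O(|\cdot|^2)$ near the origin, and satisfy (S). Then there are continuous functions $f_i$ and $\Psi$, vanishing at the origin, such that*
$$R(t+z):=\psi(t+z)-\sum_{i\in C}f_i(t_i)-\Psi(\sigma(t),z) \tag{4}$$
*vanishes whenever $t$ is sparse. If $\psi$ is a form of degree $d$, then so are $f_i$ and $\Psi$.*

*Proof.* Put $\Delta(x,y)=\psi(x+y)-\psi(x)-\psi(y)$. For later use we record how many blocks each step needs.

*Step 1 ($q\ge3$): exchange.* Let $x\in\mathbb R^C$ and let $y$ be any vector. Suppose that they have disjoint supports and both vanish on $K_a\cup K_b$, where $a\ne b$. Put $w=\sigma(x)$. Apply (S) at the point $x+y+w^{(a)}-w^{(b)}$, first with $u=w^{(a)}-w^{(b)}$ and then with $u=x-w^{(b)}$. This gives
$$\psi(x+y)+\psi(w^{(a)}-w^{(b)})=\psi(w^{(a)}+y)+\psi(x-w^{(b)}).$$
Subtracting the same identity for $y=0$, we get
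$$\Delta(x,y)=\Delta(\sigma(x)^{(a)},y). \tag{5}$$

*Step 2 ($q\ge3$): the outside variables.* By (5), $\Delta(w^{(a)},z)$ does not depend on $a$. By (5) again, every sparse $t$ satisfies
$$\psi(t+z)=\psi(t)+\psi(z)+\Delta(\sigma(t)^{(1)},z). \tag{6}$$

*Step 3 ($q\ge4$): a common interaction.* Consider $\Delta(w^{(a)},w'^{(b)})$ with $a\neq b$. By (5), either index can be replaced by any index outside $\{a,b\}$. These moves connect all ordered pairs of distinct indices. So the value $\theta(w,w')$ does not depend on $(a,b)$, and $\theta$ is symmetric.

Now let $x,y\in\mathbb R^C$ have disjoint supports. Suppose that both vanish on $K_a\cup K_b$, and that $y$ vanishes on a third block as well. Use (5) to replace $x$ by $\sigma(x)^{(a)}$, and then to replace $y$ by $\sigma(y)^{(b)}$. We obtain
$$\Delta(x,y)=\theta(\sigma(x),\sigma(y)). \tag{7}$$

*Step 4 ($q\ge5$): associativity.* The identity $\Delta(x,y)+\Delta(x+y,r)=\Delta(y,r)+\Delta(y+r,x)$ holds for all vectors. Take $x,y,r$ supported on $K_1,K_2,K_3$ respectively. Then (7) applies to every term, and so for all $a,b,c\in E$,
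$$\theta(a,b)+\theta(a+b,c)=\theta(b,c)+\theta(a,b+c).$$

This is the classical cocycle equation [Jessen et al., 1968]. We solve it by a dyadic series in the manner of Hyers [1941]. The operation $(a,\alpha)\oplus(b,\beta)=(a+b,\alpha+\beta+\theta(a,b))$ is commutative and associative. Adding two copies each of $(a,0)$ and $(b,0)$ in two ways gives
$$\theta(a+b,a+b)-\theta(a,a)-\theta(b,b)=\theta(2a,2b)-2\theta(a,b).$$
Define
$$g(w)=\sum_{r\ge1}2^{r-1}\,\theta(2^{-r}w,2^{-r}w).$$
The series converges locally uniformly, because $\theta$ is quadratically small at the origin. By the preceding identity, the series for $g(a+b)-g(a)-g(b)$ telescopes, and
$$\theta(a,b)=g(a+b)-g(a)-g(b). \tag{8}$$

*Step 5 ($q\ge4$, given (8)): conclusion.* Put $f_i(a)=\psi(ae_i)-g(a\sigma(e_i))$. Remove the coordinates of a sparse $t$ one at a time, using (7) and (8). This gives $\psi(t)=g(\sigma(t))+\sum_if_i(t_i)$. By (6), we may take $\Psi(w,z)=g(w)+\psi(z)+\Delta(w^{(1)},z)$. All of these constructions preserve forms of degree $d$. ∎

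The remainder $R$ also satisfies (S). Suppose that $Y\subset C$ contains two blocks and is disjoint from two others. Then both $t_Y$ and $t-t_Y$ are sparse, and hence
$$\sigma(t_Y)=0\quad\Longrightarrow\quad R(t+z)=0 . \tag{9}$$

### A.4 Proof of Theorem 1

**(a)** Take $C$ to be all observed variables. Divide the deleted children into blocks $K_1,K_2$, each with $k_j$ children from group $j$. Choose $F$ and $G$ among the remaining pure children in the hypothesis. Put $K_3=F$ and $K_4=G$, and let $K_5$ contain everything else.

The loadings of each block span $\mathbb R^n$, so Lemma 1 gives (S). Every $t\in\mathbb R^S$ is sparse. Lemma 3 therefore gives $\psi(t)=\sum_if_i(t_i)+\Psi(\sigma(t))$ on $\mathbb R^S$. Since $F\cup G\subset S$, Lemma 2 completes the proof.

For part (b), and again in Section A.5, we need a way to move a form out of the model.

**Lemma 4.** *Let $P_0$ be a nonzero form of positive degree on a real vector space of dimension at least two, and let $u_1,u_2,u_3$ be nonzero vectors. There is a linear form $\ell$ such that $\partial_{u_1}\partial_{u_2}\partial_{u_3}(\ell^3P_0)\neq0$, and such that $\ell^3P_0$ is not a multiple of a power of a linear form.*

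*Proof.* Choose $x$ with $P_0(x)\ne0$ that is parallel to none of the $u_a$. Choose $\ell$ with $\ell(x)=0$ and $\ell(u_a)\neq0$ for each $a$. The derivative at $x$ is $6P_0(x)\prod_a\ell(u_a)\neq0$. If $\ell^3P_0$ were a multiple of a power of a linear form, then $\ell$ would divide $P_0$, contradicting $P_0(x)\neq0$. ∎

**(b)** Take $n=k$, $B=0$ and $\lambda_i=(1,i,\dots,i^{k-1})$. Any $k$ of these loadings are linearly independent. Let $O$ be the set of $2k-1$ deleted children, and define
$$P_0(t)=\prod_{\emptyset\neq I\subseteq S}\ \prod_{A\subset O,\ |A|=k-1}\det\bigl(\lambda_A,\sigma(t_I)\bigr)\,\det\bigl(\lambda_A,\sigma(t_I)+\sigma(t_O)\bigr),$$
where $\lambda_A$ lists the loadings indexed by $A$. This form has even degree. Its restriction to $\mathbb R^S$ is nonzero, since no factor vanishes identically there.

Choose distinct $i,i'\in S$ and a nonzero $u_0\in\mathbb R^S$ with $\sigma(u_0)=0$. The operator $\mathcal D=\partial_{u_0}\partial_i\partial_{i'}$ annihilates every function of the model form. By Lemma 4, there is a form $P=\ell(t_S)^3P_0$ with $\mathcal DP\neq0$ on $\mathbb R^S$.

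We check that $\mathbf X^P$ is GIN-Markov. Let $u\in\mathbb R^Y$ be a solution for a GIN condition $(Z,Y)$ of $\mathcal M$, and let $v\in\mathbb R^Z$. Every observed variable involves every latent noise, so $\sigma(u)=0$ by the Darmois–Skitovitch theorem. Put $I=Y\cap S$.

- If $I=\emptyset$, then $P(u)=0$ and $P(u+v)=P(v)$, because $P$ depends only on $t_S$ and $\sigma(t_O)$.
- If $I\ne\emptyset$, each $t\in\{u,v,u+v\}$ satisfies $\sigma(t_Y)=0$. Hence $\sigma(t_I)=-\sigma(t_{O\cap Y})$ and $\sigma(t_I)+\sigma(t_O)=\sigma(t_{O\setminus Y})$. One of $O\cap Y$ and $O\setminus Y$ has at most $k-1$ elements, so one of the determinants vanishes and $P(t)=0$.

In both cases (2) holds. Since $\deg P$ is odd, the factor $1+\eta\,\mathrm i^{\deg P}P$ has no zeros, and neither does $\varphi^\circ$. Finally, $\mathcal D\log\varphi$ does not vanish on $\mathbb R^S$, because its lowest Taylor term is a nonzero multiple of $\mathcal DP$. ∎

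### A.5 Proof of Theorem 2

The lower bound rests on an interpolation property of subset sums. Its proof uses the standard device of letting interpolation points collide.

**Lemma 5.** *Let $A$ be a disjoint union of $h$ index sets, each of which indexes a basis $(\lambda_i)$ of $\mathbb R^n$. For all $t\in\mathbb R^A$ outside a proper algebraic subset, no nonzero polynomial of degree less than $2^h$ vanishes at all the points $\sum_{i\in I}t_i\lambda_i$ with $I\subseteq A$.*

*Proof.* The assertion says that a matrix whose entries are polynomial in $t$ has full column rank. So it suffices to find one such $t$. We use induction on $h$, the case $h=0$ being trivial.

Let $\Omega$ be a set of subset sums that works for the first $h-1$ bases, and put $b=2^{h-1}$. Multiply the corresponding $t_i$ by $\epsilon$, and set $t_i=1$ on the last basis. In the coordinates of that basis, the new set of subset sums is $\{0,1\}^n+\epsilon\Omega$.

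Suppose that for every $\epsilon>0$ some polynomial $p_\epsilon$ of degree less than $2b$, with coefficient vector of norm one, vanishes on this set. Along a sequence $\epsilon\to0$ we have $p_\epsilon\to p\neq0$.

Fix a multi-index $\alpha$ with $|\alpha|<b$. By the choice of $\Omega$, there are weights $a_y$ such that $\sum_{y\in\Omega}a_yf(y)=\partial^\alpha f(0)$ for all polynomials $f$ of degree less than $b$. For $x\in\{0,1\}^n$, Taylor expansion gives
$$0=\epsilon^{-|\alpha|}\sum_{y\in\Omega}a_y\,p_\epsilon(x+\epsilon y)=\partial^\alpha p_\epsilon(x)+O(\epsilon).$$
So $p$ vanishes to order at least $b$ at all $2^n$ vertices. The Schwartz–Zippel lemma gives $2^nb\le2^{n-1}\deg p$, which contradicts $\deg p<2b$. ∎

**Lower bound.** Let $\psi=\kappa_d$ with $3\le d<2^{q-4}$, so that $q\ge5$. Partition the observed variables into blocks $K_1,\dots,K_q$, each containing a basis. By Lemmas 1 and 3, the remainder $R$ in (4) is a form of degree $d$ that satisfies (9).

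Let $A$ consist of one basis from each of $K_5,\dots,K_q$. For $t\in\mathbb R^m$, put $w_0=\sigma(t_{K_1\cup K_2})$ and
$$p_t(w)=R\bigl(t-(w+w_0)^{(1)}\bigr).$$
This is a polynomial in $w$ of degree at most $d$. For $I\subseteq A$, statement (9) with $Y=K_1\cup K_2\cup I$ shows that $p_t(\sigma(t_I))=0$.

By Lemma 5, $p_t=0$ for a dense set of $t$. For these $t$ we have $R(t)=p_t(-w_0)=0$. Thus $R=0$, and Lemma 2 shows that $\kappa_d$ has the model form.

**Upper bound.** We construct a form that satisfies (2) for all separated pairs.

*Step 1: choosing the noise terms.* Index the noise terms by $a$. Put $\mu_a=s(e_i)$ for the noise of $X_i$, and $\mu_a=-e_l\in\mathbb R^n$ for the $l$th latent noise. The image of $\nu$ is then $\{x:\sum_ax_a\mu_a=0\}$.

Among proper subspaces $U\subset\mathbb R^n$, minimize
$$\frac{\#\{a:\mu_a\notin U\}}{n-\dim U}.$$
Let $\rho$ be the minimum, and let $U$ be a minimizer of largest dimension. The $\mu_a$ of the observed variables do not contain $q+1$ disjoint bases, and there are $n$ further vectors. The base packing theorem therefore gives $\rho<q+1+n$.

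Put $W=\{a:\mu_a\notin U\}$ and $r=n-\dim U$. Let $\bar\mu_a$ be the image of $\mu_a$ in $\mathbb R^n/U$. Then $|W|=\rho r\le N:=n(q+n+1)$. The choice of $U$ gives the following property.

> **(∗)** An $h$-dimensional subspace of $\mathbb R^n/U$ contains at most $\rho h$ of the vectors $\bar\mu_a$ with $a\in W$. It contains strictly fewer if $0<h<r$.

By minimality, $U$ is spanned by the $\mu_a$ that it contains. Hence $t\mapsto\nu(t)_W$ maps $\mathbb R^m$ onto
$$T=\Bigl\{x\in\mathbb R^W:\sum_{a\in W}x_a\bar\mu_a=0\Bigr\}.$$
The sets $F$, $G$ and the latent noises give three disjoint bases of $\mathbb R^n$. So $|W|\ge3r$ and $\dim T\ge2$.

*Step 2: counting subspaces.* For $\emptyset\neq Y\subsetneq W$, let $V_Y$ be the span of the $\bar\mu_a$ with $a\in Y$. Define
$$H_Y=\Bigl\{x\in T:\sum_{a\in Y}x_a\bar\mu_a=0\Bigr\},\qquad h(Y)=\dim\bigl(V_Y\cap V_{W\setminus Y}\bigr).$$
The map $x\mapsto\sum_{a\in Y}x_a\bar\mu_a$ sends $T$ onto $V_Y\cap V_{W\setminus Y}$. So $H_Y$ has codimension $h(Y)$ in $T$. Moreover $h(Y)\ge1$. Otherwise the two spans would be complementary nonzero subspaces, and (∗) would give $|W|<\rho r$.

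We claim that at most $2^r(2N2^\rho)^h$ sets $Y$ have $h(Y)=h$. Fix $A\subset W$ indexing a basis of $\mathbb R^n/U$. Then $Y$ is determined by the following data.

- The set $A\cap Y$, for which there are $2^r$ choices.
- Elements of $Y$ that extend $A\cap Y$ to a basis of $V_Y$, and elements of $W\setminus Y$ that extend $A\setminus Y$ to a basis of $V_{W\setminus Y}$. Their total number is $\dim V_Y+\dim V_{W\setminus Y}-r=h$. Together with their sides, they can be chosen in at most $(2N)^h$ ways.
- The side of each $a$ with $\bar\mu_a\in V_Y\cap V_{W\setminus Y}$. By (∗), there are at most $2^{\rho h}$ choices.

Indeed, the first two items determine both spans. Every remaining $\bar\mu_a$ lies in exactly one of the spans, which determines its side.

*Step 3: a form that vanishes on every $H_Y$.* The forms of degree $d$ in $p$ variables make up a space of dimension $\binom{d+p-1}{p-1}$. Lowering $p\le N$ by one multiplies this dimension by $(p-1)/(d+p-1)\le N/d$.

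Take $d=N^22^{q+2n+3}$. The number of linear conditions for vanishing on all $H_Y$, divided by the dimension of the space of forms of degree $d$ on $T$, is at most
$$2^r\sum_{h\ge1}\Bigl(\frac{2N^22^\rho}{d}\Bigr)^h<2^n\sum_{h\ge1}2^{-(n+1)h}<1 .$$
So some nonzero form $P_0$ of degree $d$ on $T$ vanishes on every $H_Y$.

*Step 4: the impostor.* Choose $i\in F\cap W$ and $i'\in G\cap W$. Choose $u_0\in e_i+\mathbb R^G$ with $\sigma(u_0)=0$. The operator $\mathcal D=\partial_{u_0}\partial_i\partial_{i'}$ annihilates the model form, and its three directions have nonzero images in $T$. By Lemma 4, there is a form
$$P(t)=(\ell^3P_0)\bigl(\nu(t)_W\bigr)$$
with $\mathcal DP\ne0$ that is not a multiple of a power of a linear form.

Let $u,v$ be separated. If $\nu(u)_W=0$ or $\nu(v)_W=0$, then (2) is immediate. Otherwise put $Y=\operatorname{supp}\nu(u)_W$, which is a nonempty proper subset of $W$. Both images lie in $H_Y$, so $P$ vanishes at $u$, $v$ and $u+v$.

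Thus $\mathbf X^P$ is an impostor, and its cumulant of order $d+3\le N^22^{q+2n+4}$ does not have the model form. ∎

### A.6 Proof of Theorem 3

Rescale the observed variables so that all their loadings equal one. Write $t(Y)=\sum_{i\in Y}t_i$. The hyperplanes $t(Y)=0$ form the resonance arrangement; see Kühne [2023].

**Lemma 6.** *In the setting of Section A.3, let $|C|=c\ge3$, let the blocks be singletons, and let $\sigma(t)=t(C)$. If a form $\psi$ of degree $3\le d<\delta(c)$ satisfies (S), then there are forms $f_i$ and $\Psi$ of degree $d$ such that*
$$\psi(t+z)=\sum_{i\in C}f_i(t_i)+\Psi(t(C),z)\qquad\text{for all }t,z .$$

*Proof. The case $c\ge5$.* Take $R$ from Lemma 3. By (9), it vanishes on the hyperplane $t(Y)=0$ whenever $2\le|Y|\le c-2$.

Next let $Y=C\setminus\{i\}$ and $t(Y)=0$. By (S),
$$R(t+z)=R(t_Y)+R(t_ie_i+z)=R(t_Y),$$
which does not depend on $t_i$. Setting $t_i=-t_l$ for some $l\in Y$ puts the point on a hyperplane already treated. So this value is zero.

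Therefore $R$ is divisible by $\prod_{2\le|Y|\le c-1}t(Y)$, which has degree $2^c-c-2>d$. Hence $R=0$.

*The case $c=4$.* Steps 1–3 of Lemma 3 apply, and we prove (8) directly for $d\le5$. The function $\tilde\psi(t)=\psi(t)-\sum_i\psi(t_ie_i)$ on $\mathbb R^C$ satisfies (S). It also satisfies $\tilde\psi(ae_i+be_l)=\theta(a,b)$ for $i\ne l$.

For $a+b+e=0$, put $\tau(a,b,e)=\tilde\psi(a,b,e,0)$. Apply (S) in two ways at $(a,b,e,-e)$, and in two ways at $(a,b,e,-a)$. This gives
$$\tau(a,b,e)=\theta(a,b)+\theta(e,-e)=\theta(b,e)+\theta(a,-a).$$
So $\tau$ is a symmetric form on the plane $a+b+e=0$.

The symmetric polynomials on this plane are generated by one form of degree two and one of degree three. In each of the degrees $3,4,5$ they therefore make up a one-dimensional space. Thus $\tau=-\gamma(a^d+b^d+e^d)$ for some constant $\gamma$.

Taking $b=0$ gives $\theta(e,-e)=-\gamma(e^d+(-e)^d)$. It follows that $\theta(a,b)=\gamma((a+b)^d-a^d-b^d)$, which is (8). Step 5 of Lemma 3 and the argument of the first case now show that $R$ is divisible by a form of degree 10. Hence $R=0$.

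*The case $c=3$.* Here $d=3$. A sparse $t$ has at most one nonzero coordinate, so (6) already gives a remainder $R$ as in (4) that vanishes for sparse $t$.

Put $h_{il}(a)=R(ae_i-ae_l)$. For distinct $i,j,l$, applying (S) in two ways at $ae_i+ae_j-ae_l$ gives $h_{il}=h_{jl}$. Since $d$ is odd, we also have $h_{il}=-h_{li}$. Therefore
$$h_{12}=h_{32}=-h_{23}=-h_{13}=h_{31}=h_{21}=-h_{12},$$
and all $h_{il}$ vanish. By (S), $R$ vanishes on the three hyperplanes $t_i+t_l=0$. So $R$ is a constant multiple of
$$3(t_1+t_2)(t_1+t_3)(t_2+t_3)=t(C)^3-t_1^3-t_2^3-t_3^3 ,$$
which can be absorbed into $\Psi$ and the $f_i$. ∎

**Lower bound.** Let $\psi=\kappa_d$ with $3\le d<\min_j\delta(m_j)$, so that every $m_j\ge3$. By Lemma 1, each cluster satisfies (S). Apply Lemma 6 to each cluster. Then $\psi(t)-\sum_{i=1}^mf_i(t_i)$ depends on each cluster only through the sum of its coordinates. It is therefore a function of $s(t)$, and Lemma 2 gives the model form, with all terms being forms of degree $d$.

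**Upper bound.** Fix $j$, and number the $c=c_j$ children of $L_j$ so that the first two are observed variables $X_1,X_2$. For an observed child $X_i$, take the coordinate $t_i$. For a latent child $L_l$, take the coordinate $B_{lj}s_l(t)$. Call these coordinates $y_1(t),\dots,y_c(t)$.

Since $s=\sigma+B^\top s$, we have $\sum_ay_a=s_j$. The map $t\mapsto y$ is onto $\mathbb R^c$, because the cluster of each latent child $L_l$ can be used to set $s_l$ freely, in reverse causal order. Put $P(t)=Q_c(y(t))$, where
$$Q_2=y_1y_2^2,\qquad Q_3=y_2(y_1+y_2)(y_1+y_3)(y_2+y_3),$$
$$Q_4=\Gamma^2\ \text{ with }\ \Gamma=\Bigl(\sum_ay_a\Bigr)^3-\sum_ay_a^3,\qquad Q_c=\prod_{2\le|Y|\le c-1}y(Y)\quad(c\ge5).$$
The degree of $Q_c$ is $\delta(c)$. No $Q_c$ is a multiple of a power of a linear form. For $c\ne4$ it has nonproportional linear factors, and $Q_4$ is nonzero but vanishes on every coordinate axis.

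Let $u,v$ be separated. Then $y(u)$ and $y(v)$ have disjoint supports, and we may assume that $s_j(u)=0$. If $y(u)=0$ or $y(v)=0$, then (2) is immediate. Otherwise $Y=\operatorname{supp}y(u)$ satisfies $2\le|Y|\le c-1$, which forces $c\ge3$. Moreover, $y(Y)$ vanishes at $u$, $v$ and $u+v$.

For $c\ne4$, it follows that $P$ vanishes at these three points. For $c=4$, we have $\Gamma(y(u+v))=\Gamma(y(u))+\Gamma(y(v))$. The first summand is zero if $|Y|=2$, and the second is zero if $|Y|=3$. So (2) holds in all cases, and $\mathbf X^P$ is an impostor.

It remains to show that $P$ does not have the model form. The operator $\mathcal D=(\partial_1-\partial_2)\partial_1\partial_2$ annihilates that form. The variables $t_1,t_2$ enter $P$ only as $y_1,y_2$. Let $y_1^pQ'$ be the leading term of $Q_c$ as a polynomial in $y_1$, where $p\ge1$. In the four cases, $Q'$ is respectively
$$y_2^2,\qquad y_2(y_2+y_3),\qquad 9(y_2+y_3+y_4)^2,\qquad \prod_{Y\subseteq\{2,\dots,c\},\ |Y|\ge2}y(Y).$$
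Each has degree at least two in $y_2$. The coefficient of $y_1^{p-1}$ in $\mathcal DQ_c$ is thus $-p\,\partial_2^2Q'\neq0$. Hence $D(\mathcal M)\le\delta(c_j)$.

**Equality in case 1.** The function $\delta$ is increasing, and $c_j=m_j$ for a latent variable with no latent child. So the two bounds coincide. If all clusters have the same size, this applies to the last latent variable in the causal order.

**Equality in case 2.** The graph is now a rooted forest whose leaves are the observed variables. Fix a latent variable $L_j$ and a nonempty proper subset of its children. Let $Y$ be the set of leaves in the subtrees rooted at these children, and let $Z$ be the set of all other leaves.

We have $\mathbf X_Y^\circ=aL_j+\xi$, where $a_i=s_j(e_i)$ and $\xi$ is independent of $(L_j,\mathbf X_Z^\circ)$. Also $\operatorname{Cov}(L_j,\mathbf X^\circ_Z)\neq0$, because $Z$ contains a descendant of $L_j$. The covariance equation for $\omega\in\mathbb R^Y$ is therefore $s_j(\omega)=0$, and each solution gives independence. So every finite cumulant $\psi=\kappa_d$ of a GIN-Markov vector has the following property.

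> **(T)** For all such $j$ and $Y$, equation (3) holds when $u\in\mathbb R^Y$, $s_j(u)=0$, and $v$ vanishes on $Y$.

Let $3\le d<\min_j\delta(c_j)$. Choose a latent variable $L_j$ whose children are all leaves, and absorb the edge coefficients into their coordinates. Then (T) implies (S) for these children. By Lemma 6, $\psi$ is a sum of one-variable forms in their coordinates and a form $\Psi(s_j,z)$.

Delete these leaves, and regard $L_j$ as a leaf with coordinate $s_j$. The form $\Psi$ satisfies (T) on the smaller forest. Indeed, for each remaining latent variable, the deleted leaves lie either all inside $Y$ or all outside it. The subtracted one-variable forms are additive on vectors with disjoint supports.

Repeat this until only the roots remain. We obtain $\kappa_d(t)=\sum_if_i(t_i)+\Phi(s(t))$, and Lemma 2 gives the model form. Hence $D(\mathcal M)\ge\min_j\delta(c_j)$. ∎
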